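# Sampling by Incremental Stochastic Surrogates: single-draw incremental EM as an approximate Bayesian sampler for smooth latent variable models

Claude

*Autonomous unpublished manuscript*

## Abstract

The incremental Monte Carlo EM instance of the MISSO scheme was designed as an optimizer, and its convergence theory removes the simulation noise by letting the Monte Carlo batch grow. We show that, with a single draw per update, it approximately samples the Bayesian posterior of the latent variables, although it never samples the parameter.

We consider $N$ observations, an unconstrained parameter in $\mathbb R^d$, exact conditional draws, and mini-batches of size $p$ below a small fraction of $N$. The model is smooth, and its complete log-likelihood is strongly concave with a Lipschitz Hessian. The observed likelihood must be integrable, but it may be multimodal or singular.

After $T$ passes, the imputations stored at a uniformly chosen iteration are within relative entropy $O(\Delta_0/T+pd^2/N)$ of an exact posterior, where $\Delta_0$ measures the initial gap. The corresponding prior depends on the data, and we bound its departure from flatness in Fisher information. If the flat-prior posterior satisfies a logarithmic Sobolev inequality with constant of order $N$, the last iterate approaches it geometrically, up to relative entropy $O(pd^2/N)$. For $p=1$ this order is optimal. The approximation can fail as soon as $p/N$ does not vanish.

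## 1 Introduction

Maximum likelihood estimation with one latent variable per observation is the problem

$$\min_{\theta\in\mathbb R^d}\Big[f(\theta)\triangleq\sum_{i=1}^N f_i(\theta)\Big],\qquad f_i(\theta)\triangleq-\log\int_{\mathsf Z_i}c_i(z_i,\theta)\,\mu_i(dz_i),\tag{1}$$

where $c_i$ is the complete likelihood of observation $i$. Incremental EM [Neal and Hinton, 1998] and MISO [Mairal, 2015] store one surrogate per observation and refresh a few of them at each iteration. The MISSO scheme of Karimi and Moulines [MISSO] replaces intractable surrogates by averages over $M_k$ simulated values. They prove asymptotic stationarity when $\sum_kM_k^{-1/2}<\infty$, and Karimi et al. [2022] give nonasymptotic rates. Kuhn et al. [2020] instead damp the noise of a mini-batch scheme by decreasing step sizes.

These results concern a point estimate, whereas users also need its uncertainty. It is natural to ask whether the simulation noise can supply it. For the batch algorithm with one draw, the stochastic EM of Celeux and Diebolt [1985], the fluctuations do not have the Bayesian variance [Nielsen, 2000]. More generally, imputations made at an estimated parameter are improper: the variance rule of Rubin [1987] must be replaced by corrected formulas, derived for regular models [Wang and Robins, 1998; von Hippel and Bartlett, 2021]. Recent versions of stochastic EM still estimate the information matrix in a separate step [Kim, 2026].

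This paper shows that incremental updating changes the answer. Under the smoothness and complete-data concavity assumptions of Section 2, we prove the following for MISSO with $M_k\equiv1$.

- Whatever the shape of $f$, the stored imputations are close to a posterior sample under a prior with controlled Fisher information (Theorem 1).
- Under a Poincaré or logarithmic Sobolev inequality, this prior can be taken flat. For multimodal posteriors, a Poincaré inequality on each mode gives the same conclusion up to the weights of the modes (Theorem 2). Under the logarithmic Sobolev inequality, we also bound the error of Rubin's uncorrected rule (Corollary 1).
- Neither $d^2=o(N)$ nor $p=o(N)$ can be dropped (Theorem 3).

The closest earlier result we know is due to J. Liu et al. [2014]. They show that iterative imputation with compatible models approaches a Bayesian posterior in total variation, but their algorithm draws the parameters from a posterior at every step. The idea that sequential plug-in simulation can create posterior uncertainty appears in martingale posteriors [Fong et al., 2023], which simulate an infinite future sample.

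Our proof compares MISSO with the collapsed Gibbs sampler [J. S. Liu, 1994], whose entropy decay belongs to the circle of ideas in Ascolani et al. [2024]. Using entropy dissipation and Fisher information as measures of stationarity without mixing follows Balasubramanian et al. [2022] and K. Liu et al. [2024]. Splitting the entropy through an auxiliary variable that makes the coordinates independent follows Bauerschmidt and Bodineau [2019]. The new step is to show that replacing the Bayesian predictive law by an M step costs only $O(pd^2/N)$ per pass, up to a term that the dissipation absorbs.

## 2 Incremental Monte Carlo EM with a constant Monte Carlo batch

Each $\mathsf Z_i$ is a Borel subset of a Euclidean space, $\mu_i$ is $\sigma$-finite, and $c_i$ is positive and measurable with $f_i$ finite. The data are fixed throughout. Write

$$p_i(z_i,\theta)\triangleq c_i(z_i,\theta)e^{f_i(\theta)},\qquad W(z,\theta)\triangleq-\sum_{i=1}^N\log c_i(z_i,\theta).$$

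We call $z=(z_1,\dots,z_N)$ a *table*. Let $\nu_\theta$ be the law under which the $z_i$ are independent with densities $p_i(\cdot,\theta)$. All derivatives are taken in $\theta$.

**P 1.** *For all $i$ and $z_i$, the functions $f_i$ and $\log p_i(z_i,\cdot)$ are twice continuously differentiable, with Hessians of operator norm at most $L$.*

**P 2.** *There are $\gamma>0$ and $R\ge0$ such that, for all $z$, $\nabla^2W(z,\cdot)\succeq\gamma N\,\mathrm{Id}$ and $\nabla^2W(z,\cdot)$ is $RN$-Lipschitz in operator norm.*

**P 3.** *The function $e^{-f}$ is integrable on $\mathbb R^d$.*

P 1 is a pointwise version of the smoothness of the surrogate gap required in [MISSO]. P 2 concerns only the complete-data problem. No convexity, identifiability or correct specification is assumed for $f$. In Theorems 1 and 2 and in Appendix A, $c$ and $C$ denote positive constants depending only on $L/\gamma$ and $R^2/\gamma^3$.

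**Definition 1.** (*Posteriors*) A *prior* is a positive $C^1$ function $\varpi$ such that $\varpi e^{-f}$ is integrable. Its posteriors are

$$\pi^\varpi(\theta)\propto\varpi(\theta)e^{-f(\theta)},\qquad \Pi^\varpi(d\theta,dz)=\pi^\varpi(d\theta)\,\nu_\theta(dz),$$

and $\Pi^\varpi_Z$ is the marginal law of $z$. For $\varpi\equiv1$ we write $\pi$, $\Pi$ and $\Pi_Z$.

**Definition 2.** (*Functional inequalities*) A probability measure $\eta$ on $\mathbb R^d$ satisfies $\mathrm{PI}(\lambda)$ if

$$\operatorname{Var}_\eta h\le\lambda^{-1}\int\|\nabla h\|^2d\eta$$

for all $C^1$ functions $h\in L^2(\eta)$. It satisfies $\mathrm{LSI}(\lambda)$ if

$$\mathrm{KL}(h\eta\,\|\,\eta)\le(2\lambda)^{-1}\int\|\nabla\log h\|^2h\,d\eta$$

for all positive $C^1$ probability densities $h$ with respect to $\eta$.

Let $\hat\theta(z)$ be the minimizer of $W(z,\cdot)$. With EM surrogates and $M_k\equiv1$, Algorithm 2 of [MISSO] takes the following form.

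> **Algorithm 1** Single-draw MISSO
>
> **Initialization:** given $\theta^0$, draw $z^1\sim\nu_{\theta^0}$ and set $\theta^1=\hat\theta(z^1)$.
>
> **Iteration $k\ge2$:**
> 1. Draw $I_k$ uniformly among the subsets of $\{1,\dots,N\}$ of size $p$.
> 2. Independently for $i\in I_k$, draw $z_i^k\sim p_i(\cdot,\theta^{k-1})$. Keep $z_i^k=z_i^{k-1}$ for the other indices.
> 3. Set $\theta^k=\hat\theta(z^k)$.

Let $\rho_k$ be the law of $z^k$. To report a sample of the parameter, we use

$$J^k\triangleq\nabla^2W(z^k,\theta^k),\qquad\tilde\theta^k\triangleq\theta^k+(J^k)^{-1/2}\xi,$$

with an independent $\xi\sim\mathcal N(0,\mathrm{Id})$. This perturbation is never fed back into the algorithm. The initial gap is

$$\Delta_0\triangleq\tfrac d2\log(NL)-\log\pi(\theta^0).$$

For example, if $f$ is $\lambda$-strongly convex, then $\Delta_0\le f(\theta^0)-\min f+\frac d2\log(7NL/\lambda)$.

### 2.1 Posterior sampling by MISSO

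Given a law $\rho$ on tables, draw $z\sim\rho$ and then draw $\theta$ from the complete-data posterior $\Pi(\theta\mid z)\propto e^{-W(z,\theta)}$. Denote the joint law by $\tilde\rho$, the law of $\theta$ by $q_\rho$, and the conditional law of $z$ given $\theta$ by $\rho^\theta$. Set

$$D(\rho)\triangleq\int\mathrm{KL}(\rho^\theta\,\|\,\nu_\theta)\,q_\rho(d\theta).\tag{2}$$

The next inequality takes the place of the approximate descent inequality (16) of [MISSO].

**Lemma 1.** *Assume P 1–P 3 and $p\le cN$. Then $\mathrm{KL}(\rho_1\|\Pi_Z)\le\Delta_0$ and, for all $k\ge1$,*

$$\mathrm{KL}(\rho_{k+1}\|\Pi_Z)\le\mathrm{KL}(\rho_k\|\Pi_Z)-\frac p{2N}D(\rho_k)+C\frac{p^2d^2}{N^2}.\tag{3}$$

*Proof.* See Appendix A.2. ∎

Fix $K\ge1$, and let $\kappa$ be uniform on $\{1,\dots,K\}$ and independent of the run. The number of passes is $T=pK/N$. Put

$$\epsilon_T\triangleq\frac{2\Delta_0}T+C\frac{pd^2}N.$$

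**Theorem 1.** *Assume P 1–P 3 and $p\le cN$. There is a prior $\varpi$, depending on the data and on $(\theta^0,p,K)$, such that*

$$\mathrm{KL}\big(\mathrm{Law}(z^\kappa)\,\|\,\Pi_Z^\varpi\big)\le\epsilon_T\qquad\text{and}\qquad\int\|\nabla\log\varpi\|^2\,d\pi^\varpi\le2NL\,\epsilon_T.$$

*Proof.* See Appendix A.3. ∎

The first bound concerns the joint law of all $N$ imputations. The second excludes priors that concentrate at a point estimate. In a regular model the posterior has width $N^{-1/2}$, so a prior needs a logarithmic gradient of order $\sqrt N$ to alter its local shape. For large $T$, the theorem gives a gradient of order $d\sqrt{pL}$, with no growth in $N$. The next result makes this comparison precise.

**Theorem 2.** *Assume P 1–P 3 and $p\le cN$. Let $\lambda>0$ and $\Lambda\triangleq1+NL/\lambda$.*

*(i) Let $A_1,\dots,A_n$ be a Borel partition of $\mathbb R^d$ into sets of positive measure such that each $\pi(\cdot\mid A_j)$ satisfies $\mathrm{PI}(\lambda)$. There is a probability vector $(w_j)$ such that*

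$$\Big\|\mathrm{Law}(\tilde\theta^\kappa,z^\kappa)-\sum_jw_j\,\Pi(\cdot\mid\theta\in A_j)\Big\|_{\rm TV}\le2\sqrt{\Lambda\epsilon_T}.$$

*When $n=1$, the comparison measure is $\Pi$.*

*(ii) If $\pi$ satisfies $\mathrm{LSI}(\lambda)$, then for all $k\ge1$,*

$$\mathrm{KL}\big(\mathrm{Law}(\tilde\theta^k,z^k)\,\|\,\Pi\big)\le e_k\triangleq\Delta_0\exp\Big(-\frac{p(k-1)}{2N\Lambda}\Big)+C\Lambda\frac{pd^2}N.$$

*Proof.* See Appendix A.4. ∎

In (i), the weights do not affect a statistic that has the same posterior law on every cell. This is the case for label-invariant statistics when the cells are relabelings of one another. In (ii), if $\Lambda$ is bounded and $\Delta_0$ is polynomial in $N$, then $O(\log N)$ passes reach accuracy $O(pd^2/N)$.

**Corollary 1.** (*Rubin's rule*) *Under the assumptions of Theorem 2(ii), for every unit vector $u$,*

$$\big|\mathbb E\langle u,\theta^k\rangle-\mathbb E_\pi\langle u,\theta\rangle\big|\le\sqrt{2e_k/\lambda},$$

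$$\Big|\big(\operatorname{Var}\langle u,\theta^k\rangle+\mathbb E\,u^\top(J^k)^{-1}u\big)^{1/2}-\big(\operatorname{Var}_\pi\langle u,\theta\rangle\big)^{1/2}\Big|\le\sqrt{2e_k/\lambda}.$$

*Proof.* See Appendix A.4. ∎

Thus the variance of the iterates is the between-imputation variance, and the inverse Hessian of the summed surrogate supplies the within-imputation variance. The observed information is never computed.

**Remark 1.** (*Larger Monte Carlo batches*) MISSO with $M$ independent draws per update is Algorithm 1 applied to the complete likelihoods $\prod_{m=1}^Mc_i(z_i^m,\theta)$. This replaces $(f,L,\gamma,R)$ by $M(f,L,\gamma,R)$, which preserves $L/\gamma$ and decreases $R^2/\gamma^3$. P 3 is preserved because $\Delta_0\ge0$ for every $\theta^0$, so that $e^{-f}$ is bounded. All the results above therefore hold for this model with the same $c$ and $C$. The target becomes $\pi\propto e^{-Mf}$, as in data cloning [Doucet et al., 2002; Lele et al., 2007].

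**Remark 2.** (*Inexact draws*) Suppose that, given the past, every draw is within total variation $\tau$ of its exact law. By coupling, Theorem 2(i) then holds with the additional error $(N+pK)\tau$.

### 2.2 Limits on the dimension and the mini-batch size

**Theorem 3.** *For all $N\ge2$ and $d\ge1$ there is a model satisfying P 1–P 3, with absolute constants $L,\gamma,R$, whose posterior $\pi$ satisfies $\mathrm{LSI}(N/4)$ and for which Algorithm 1 started at $\theta^0=0$ behaves as follows.*

*(i) If $2\le d\le N/36$, then for all $p$ and $k$, with an absolute constant $c_0>0$,*

$$\mathrm{KL}(\rho_k\|\Pi_Z)\ge c_0\frac{d^2}N,\qquad\|\rho_k-\Pi_Z\|_{\rm TV}\ge\frac12-e^{-c_0d^2/N}.$$

*(ii) If $d=1$ and $\alpha=p/N$, then $\hat\theta(z)\sim\mathcal N(0,1/N)$ under $\Pi_Z$, whereas*

$$\sup_kN\,\mathbb E(\theta^k)^2\le\frac{4-2\alpha}{4-\alpha}+O(1/N).$$

*If $\alpha$ stays bounded away from zero as $N\to\infty$, so does $\inf_k\|\rho_k-\Pi_Z\|_{\rm TV}$.*

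*Proof.* See Appendix B. ∎

So the error $d^2/N$ in Theorem 2(ii) is optimal when $p=1$ and $\Lambda$ is bounded. For fixed $d$ and bounded $\Lambda$, the condition $p=o(N)$ is sufficient and, in the worst case, necessary. We do not claim that the product $pd^2$ is optimal when both factors grow.

## 3 Applications

### 3.1 A logistic mixed model with known covariance

**The model.** Take the logistic model of [MISSO, Section 3.1], with random effects $z_i\sim\mathcal N(\beta,\Omega)$, but let $\Omega\succ0$ be known. In the coordinates $x_i=\Omega^{-1/2}z_i$ and $\theta=\Omega^{-1/2}\beta$,

$$-\log c_i=\tfrac12\|x_i-\theta\|^2+V_i(x_i),$$

with $V_i$ convex. Hence $\nabla^2\log p_i=-\operatorname{Cov}_\theta(x_i)$ and $\nabla^2f_i=\mathrm{Id}-\operatorname{Cov}_\theta(x_i)$. Since $p_i(\cdot,\theta)$ is $1$-strongly log-concave, $\operatorname{Cov}_\theta(x_i)\preceq\mathrm{Id}$. Thus P 1 and P 2 hold with $L=\gamma=1$ and $R=0$, for every design and every response vector.

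**The guarantee.** Assume the flat-prior posterior is proper, and let $v$ be the trace of its covariance. This posterior is log-concave, so it satisfies $\mathrm{PI}(c_1/v)$ for an absolute constant $c_1>0$ [Bobkov, 1999]. If $v=O(1/N)$ and $d$ is fixed, Theorem 2(i) bounds the total variation error by $O(\sqrt{\Delta_0/T+p/N})$. This covers the fixed effects and all $N$ random effects jointly.

### 3.2 A mixture with vanishing observed information

Let $z_i\in\{-1,1\}$ and $c_i(z_i,\theta)=\exp(-\|y_i-z_i\theta\|^2/2)$. P 1–P 3 hold with $\gamma=1$, $R=0$ and $L=\max(1,\max_i\|y_i\|^2)$. Theorem 1 therefore applies to every data set, including those with a multimodal likelihood.

Now take $d=1$ and $y_i\in\{-1,1\}$. Up to a constant, $f(\theta)=N(\theta^2/2-\log\cosh\theta)$. The observed information vanishes at the minimizer, and the posterior of $N^{1/4}\theta$ converges to the density proportional to $e^{-x^4/12}$.

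Since $f''=N\tanh^2\theta$, considering $|\theta|\le N^{-1/4}$ and its complement shows that $f(\theta)-\frac13\cos(N^{1/4}\theta)$ has second derivative at least $\sqrt N/6$. By facts (F2) and (F3) of Appendix A.1, $\pi$ satisfies $\mathrm{LSI}(\sqrt N/12)$.

With $p=1$ and $\theta^0=0$, Theorem 2(ii) gives relative entropy $O(N^{-1/2})$ after $O(\sqrt N\log N)$ passes. MISSO thus recovers a non-Gaussian posterior for which standard errors based on the observed information are undefined.

## 4 Conclusion

Under P 1–P 3, the noise of incremental Monte Carlo EM with small mini-batches carries the posterior uncertainty of the model. The approximation by a posterior with an implicit prior requires no further assumption on the shape of the likelihood. Functional inequalities identify that prior as flat.

The results do not determine the weights of separated modes. They also leave out constrained parameters, such as an unknown random-effects covariance, and the quadratic surrogates that [MISSO] uses for variational inference.

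## References

F. Ascolani, H. Lavenant, and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858, 2024.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, and S. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. *COLT*, 2022.

R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.

S. G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, 1999.

G. Celeux and J. Diebolt. The SEM algorithm: a probabilistic teacher algorithm derived from the EM algorithm for the mixture problem. *Comput. Statist. Quart.*, 1985.

A. Doucet, S. J. Godsill, and C. P. Robert. Marginal maximum a posteriori estimation using Markov chain Monte Carlo. *Stat. Comput.*, 2002.

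E. Fong, C. Holmes, and S. G. Walker. Martingale posterior distributions. *J. R. Stat. Soc. B*, 2023.

A. Guillin, C. Léonard, L. Wu, and N. Yao. Transportation-information inequalities for Markov processes. *Probab. Theory Related Fields*, 2009.

[MISSO] B. Karimi and E. Moulines. MISSO: Minimization by Incremental Stochastic Surrogate for large-scale nonconvex Optimization. Preprint.

B. Karimi, H.-T. Wai, E. Moulines, and P. Li. Minimization by incremental stochastic surrogate optimization for large scale nonconvex problems. *ALT*, 2022.

M. J. Kasprzak, R. Giordano, and T. Broderick. How good is your Laplace approximation of the Bayesian posterior? arXiv:2209.14992, 2022.

D. S. Kim. A stochastic EM algorithm with sampling-importance resampling for missing data in regression with nonlinear predictors. arXiv:2609.23747, 2026.

E. Kuhn, C. Matias, and T. Rebafka. Properties of the stochastic approximation EM algorithm with mini-batch sampling. *Stat. Comput.*, 2020.

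S. R. Lele, B. Dennis, and F. Lutscher. Data cloning: easy maximum likelihood estimation for complex ecological models using Bayesian Markov chain Monte Carlo methods. *Ecology Letters*, 2007.

J. Liu, A. Gelman, J. Hill, Y.-S. Su, and J. Kropko. On the stationary distribution of iterative imputations. *Biometrika*, 2014.

J. S. Liu. The collapsed Gibbs sampler in Bayesian computations with applications to a gene regulation problem. *J. Amer. Statist. Assoc.*, 1994.

K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. *FOCS*, 2024.

J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.*, 2015.

R. M. Neal and G. E. Hinton. A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, 1998.

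S. F. Nielsen. The stochastic EM algorithm: estimation and asymptotic results. *Bernoulli*, 2000.

F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.

D. B. Rubin. *Multiple Imputation for Nonresponse in Surveys*. Wiley, 1987.

P. T. von Hippel and J. W. Bartlett. Maximum likelihood multiple imputation: faster imputations and consistent standard errors without posterior draws. *Statist. Sci.*, 2021.

N. Wang and J. M. Robins. Large-sample theory for parametric multiple imputation procedures. *Biometrika*, 1998.

## A Proofs

Replacing $\theta$ by $\sqrt\gamma\,\theta$, we assume $\gamma=1$ throughout this appendix. Then $L\ge1/2$, since $W=f-\sum_i\log p_i$. The value of $C$ may change from line to line. For a set of indices $I$, the subscripts $I$ and $-I$ denote the corresponding subvectors and marginal laws.

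### A.1 Preliminaries

A random vector $X\in\mathbb R^d$ is *$s$-sub-Gaussian* under $\nu$ if $\nu(e^{\langle u,X\rangle})\le e^{s\|u\|^2/2}$ for all $u$. It is then centered. We use the following standard facts; see Bakry et al. [2014] for (F2) and (F3).

- **(F1)** Relative entropy obeys the chain rule, is jointly convex, and decreases under marginalization. Moreover, $\|\eta-\nu\|_{\rm TV}^2\le\mathrm{KL}(\eta\|\nu)/2$ and $\eta(h)\le\mathrm{KL}(\eta\|\nu)+\log\nu(e^h)$.
- **(F2)** If $\nabla^2U\succeq\lambda\,\mathrm{Id}$, the law proportional to $e^{-U}$ satisfies $\mathrm{LSI}(\lambda)$. Under that law, the centered variable is $\lambda^{-1}$-sub-Gaussian.
- **(F3)** Adding to $U$ a function of oscillation $a$ turns $\mathrm{LSI}(\lambda)$ into $\mathrm{LSI}(e^{-a}\lambda)$.
- **(F4)** If $\pi$ satisfies $\mathrm{LSI}(\lambda)$, the squared quadratic Wasserstein distance from any $\eta$ to $\pi$ is at most $2\,\mathrm{KL}(\eta\|\pi)/\lambda$ [Otto and Villani, 2000].

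Let $X$ be $s$-sub-Gaussian under $\nu$. Averaging the definition over $u\sim\mathcal N(0,2t\,\mathrm{Id})$ gives

$$\nu(e^{t\|X\|^2})\le(1-2ts)^{-d/2}\le e^{2tsd}\qquad(0\le ts\le1/4).\tag{4}$$

Apply the last inequality of (F1) to $\langle u,X\rangle$ and optimize over $u$. Then apply it to $\|X\|^2/(4s)$. This gives, for every $\eta$ with finite relative entropy,

$$\|\eta(X)\|^2\le2s\,\mathrm{KL}(\eta\|\nu),\qquad\eta(\|X\|^2)\le4s\,\big(\mathrm{KL}(\eta\|\nu)+d\big).\tag{5}$$

Define the conditional score

$$B_I(z,\theta)\triangleq\sum_{i\in I}\nabla\log p_i(z_i,\theta).$$

By P 1,

$$\Big|\log\frac{\nu_{\theta+u,I}(z_I)}{\nu_{\theta,I}(z_I)}-\langle u,B_I(z,\theta)\rangle\Big|\le\frac{|I|L}2\|u\|^2.\tag{6}$$

Exponentiate the lower bound in (6) and integrate against $\nu_{\theta,I}$. This shows that **$B_I(\cdot,\theta)$ is $|I|L$-sub-Gaussian under $\nu_{\theta,I}$**. In particular it is centered, and integrating (6) gives

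$$\mathrm{KL}(\nu_{\theta,I}\|\nu_{\theta+u,I})\le|I|L\|u\|^2/2.\tag{7}$$

**Lemma 2.** *Let $\rho$ be a law on tables with $\mathrm{KL}(\rho\|\Pi_Z)<\infty$. Then $\varpi_\rho\triangleq q_\rho/\pi$ is a prior, and:*

*(i) $\mathrm{KL}(\rho\|\Pi_Z)=\mathrm{KL}(q_\rho\|\pi)+D(\rho)$.*

*(ii) $D(\rho)=\mathrm{KL}(\tilde\rho\|\Pi^{\varpi_\rho})$, and $D$ is convex.*

*(iii) $\int\|\nabla\log\varpi_\rho\|^2dq_\rho\le2NL\,D(\rho)$.*

*(iv) If $I$ is uniform among the sets of size $p$, then*

$$\mathbb E_I\,\mathrm{KL}(\rho_{-I}\|\Pi_{Z,-I})\le\mathrm{KL}(\rho\|\Pi_Z)-\frac pND(\rho).$$

*Proof.* We have $N\,\mathrm{Id}\preceq\nabla^2W\preceq2NL\,\mathrm{Id}$. Hence the density $\Pi(\theta\mid z)$ and its gradient are bounded uniformly in $(\theta,z)$. It follows that $q_\rho(\theta)=\int\Pi(\theta\mid z)\rho(dz)$ is positive and $C^1$, and that it can be differentiated under the integral. So $\varpi_\rho$ is a prior, and $\pi^{\varpi_\rho}=q_\rho$.

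(i) The laws $\tilde\rho$ and $\Pi$ share the conditional law of $\theta$ given $z$. Thus $\mathrm{KL}(\rho\|\Pi_Z)=\mathrm{KL}(\tilde\rho\|\Pi)$. Now apply the chain rule, conditioning on $\theta$.

(ii) The identity is again the chain rule. Both $\tilde\rho$ and $q_\rho(d\theta)\nu_\theta(dz)$ are linear in $\rho$, so $D$ is convex.

(iii) Let $B$ be the score of the whole table. Since $\nabla\log\Pi(\theta\mid z)=-\nabla f(\theta)+B(z,\theta)$, we obtain

$$\nabla\log\varpi_\rho(\theta)=\rho^\theta\big(B(\cdot,\theta)\big).$$

Apply (5) with $s=NL$ and integrate against $q_\rho$.

(iv) We recall the proof of Han's inequality. Let $\nu$ be a product measure and let $\eta$ be arbitrary. Put

$$a_j=\mathbb E_\eta\,\mathrm{KL}\big(\eta(z_j\in\cdot\mid z_1,\dots,z_{j-1})\,\|\,\nu_j\big).$$

The chain rule gives $\mathrm{KL}(\eta\|\nu)=\sum_ja_j$. By convexity, conditioning on fewer coordinates decreases each term, so $\mathrm{KL}(\eta_{-I}\|\nu_{-I})\le\sum_{j\notin I}a_j$. Consequently

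$$\mathbb E_I\,\mathrm{KL}(\eta_{-I}\|\nu_{-I})\le(1-p/N)\,\mathrm{KL}(\eta\|\nu).$$

Bound $\mathrm{KL}(\rho_{-I}\|\Pi_{Z,-I})$ by the relative entropy of the pair $(\theta,z_{-I})$, and apply this inequality to $\eta=\rho^\theta$ and $\nu=\nu_\theta$. We get

$$\mathbb E_I\,\mathrm{KL}(\rho_{-I}\|\Pi_{Z,-I})\le\mathrm{KL}(q_\rho\|\pi)+(1-p/N)D(\rho).$$

Conclude with (i). ∎

The next lemma is the central estimate. For fixed $p$ and $d$, a direct convexity bound is of order $1/N$ per step, which does not vanish over a pass. Averaging over the parameter improves it to order $1/N^2$.

**Lemma 3.** *Let $|I|=p\le N/(16L)$. For a table $z$, put $\hat\theta=\hat\theta(z)$ and $b=B_I(z,\hat\theta)$. Then*

$$\mathcal E_I(z)\triangleq\mathrm{KL}\big(\nu_{\hat\theta,I}\,\|\,\Pi_Z(\cdot\mid z_{-I})\big)\le C\,\frac{p\|b\|^2+p^2d^2}{N^2}.$$

*Proof.* We have $\Pi_Z(\cdot\mid z_{-I})=\int\nu_{\theta,I}\,\eta(d\theta)$, where $\eta\propto e^{-U}$ and

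$$U(\theta)=W(z,\theta)+\sum_{i\in I}\log p_i(z_i,\theta).$$

Here $\nabla^2U\succeq(N/2)\mathrm{Id}$ and $\nabla U(\hat\theta)=b$. Under $\eta$, write

$$\delta=\theta-\hat\theta,\qquad m=\mathbb E_\eta\delta,\qquad v=\mathbb E_\eta\|\delta\|^2.$$

*Step 1: a first-order bound.* Integration by parts gives

$$d=\mathbb E_\eta\langle\nabla U,\delta\rangle\ge\frac{Nv}2-\|b\|\sqrt v\ge\frac{Nv}4-\frac{\|b\|^2}N.$$

Therefore

$$pv\le4\varepsilon,\qquad\varepsilon\triangleq\frac{pd}N+\frac{p\|b\|^2}{N^2}.\tag{8}$$

Convexity and (7) yield $\mathcal E_I(z)\le pLv/2\le2L\varepsilon$.

Set $\varepsilon_0=1/(32L)$, and suppose first that $\varepsilon\ge\varepsilon_0$. If $pd/N\ge\varepsilon_0/2$, then $pd/N\le C(pd/N)^2$. Otherwise $\varepsilon\le2p\|b\|^2/N^2$. In both cases the lemma follows. From now on, assume $\varepsilon<\varepsilon_0$.

*Step 2: the mean of $\delta$.* Let $J=\nabla^2W(z,\hat\theta)\succeq N\,\mathrm{Id}$. By P 2 and P 1,

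$$\|\nabla W(z,\theta)-J\delta\|\le RN\|\delta\|^2/2,\qquad\|B_I(z,\theta)-b\|\le pL\|\delta\|.$$

Since $\mathbb E_\eta\nabla U=0$, it follows that

$$N\|m\|\le RNv/2+\|b\|+pL\sqrt v.$$

Using (8), $p\ge1$ and $p/N\le\varepsilon<1$, we obtain

$$p\|m\|^2\le C\Big(pv^2+\frac{p\|b\|^2}{N^2}+\frac{p^3v}{N^2}\Big)\le C\Big(\varepsilon^2+\frac{p\|b\|^2}{N^2}\Big).\tag{9}$$

*Step 3: the log-likelihood ratio.* Draw a fresh block $X\sim\nu_{\hat\theta,I}$, and let $G=B_I(X,\hat\theta)$. Define

$$\zeta=\log\mathbb E_\eta\frac{\nu_{\theta,I}(X)}{\nu_{\hat\theta,I}(X)}.$$

By (6) and Jensen's inequality, $\zeta\ge\langle G,m\rangle-pLv/2$.

For an upper bound, use (6), the inequality $\|\delta\|^2/2\le\|\delta-m\|^2+\|m\|^2$, and Cauchy–Schwarz:

$$\zeta\le\langle G,m\rangle+pL\|m\|^2+\tfrac12\log\mathbb E_\eta e^{2\langle G,\delta-m\rangle}+\tfrac12\log\mathbb E_\eta e^{2pL\|\delta-m\|^2}.$$

By (F2), $\delta-m$ is $(2/N)$-sub-Gaussian. The third term is thus at most $2\|G\|^2/N$. The fourth is at most $4pLd/N$ by (4), which applies because $4pL/N\le1/4$. Since $\|m\|^2\le v$, (8) gives

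$$|\zeta|\le Y\triangleq|\langle G,m\rangle|+\frac{2\|G\|^2}N+8L\varepsilon.$$

*Step 4: cancellation of the first order.* Let $\mathbb E$ denote expectation over $X$. Since $\mathbb Ee^\zeta=1$,

$$\mathcal E_I(z)=-\mathbb E\zeta=\mathbb E[e^\zeta-1-\zeta]\le\tfrac12\mathbb E[Y^2e^Y]\le\tfrac12(\mathbb EY^4)^{1/2}(\mathbb Ee^{2Y})^{1/2}.$$

The scalar $\langle G,m\rangle$ is $pL\|m\|^2$-sub-Gaussian, and $pL\|m\|^2\le4L\varepsilon\le1/8$. Also, (4) gives $\mathbb E\exp(\|G\|^2/(4pLd))\le e^{1/2}$, and $8/N\le1/(4pLd)$ because $\varepsilon<\varepsilon_0$. Cauchy–Schwarz then shows that $\mathbb Ee^{2Y}\le C$.

The same two facts bound the $L^4$ norms of $\langle G,m\rangle$ and $\|G\|^2/N$ by $C\sqrt p\,\|m\|$ and $C\varepsilon$ respectively. Hence

$$\mathcal E_I(z)\le C(p\|m\|^2+\varepsilon^2).$$

Finally, $\varepsilon<1$ implies $\varepsilon^2\le2(pd/N)^2+2p\|b\|^2/N^2$. Together with (9), this proves the lemma. ∎

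### A.2 Proof of Lemma 1

**The initial value.** Let $q_0=\mathcal N(\theta^0,(NL)^{-1}\mathrm{Id})$. Comparing the product $q_0\otimes\nu_{\theta^0}$ with $\Pi$ and using (7) gives

$$\mathrm{KL}(\rho_1\|\Pi_Z)\le\mathrm{KL}(q_0\|\pi)+\int\mathrm{KL}(\nu_{\theta^0}\|\nu_\theta)\,q_0(d\theta)\le\mathrm{KL}(q_0\|\pi)+d/2.$$

The differential entropy of $q_0$ is at least $d-\frac d2\log(NL)$. By P 1, $q_0(-\log\pi)\le-\log\pi(\theta^0)+d/2$. Adding these bounds gives $\mathrm{KL}(\rho_1\|\Pi_Z)\le\Delta_0$.

**One iteration.** Let $\rho=\rho_k$, and assume inductively that its relative entropy is finite. Let $\rho'_I$ be the law of the next table when the set $I$ is selected. Its marginal on $z_{-I}$ is $\rho_{-I}$. Given $z_{-I}$, the new block has law $\mathbb E_\rho[\nu_{\hat\theta(z),I}\mid z_{-I}]$. By the chain rule and convexity,

$$\mathrm{KL}(\rho'_I\|\Pi_Z)\le\mathrm{KL}(\rho_{-I}\|\Pi_{Z,-I})+\mathbb E_\rho\,\mathcal E_I(z).\tag{10}$$

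To use Lemma 3, we must control the score $b$ of the stored values. Under $\Pi(\cdot\mid z)$, integration by parts gives $\mathbb E\|\theta-\hat\theta(z)\|^2\le d/N$. Therefore

$$\mathbb E_\rho\|B_I(z,\hat\theta(z))\|^2\le2\,\mathbb E_{\tilde\rho}\|B_I(z,\theta)\|^2+\frac{2p^2L^2d}N.$$

Conditionally on $\theta$, apply the second inequality of (5) with $\eta=\rho^\theta$, $\nu=\nu_\theta$ and $s=pL$. This gives

$$\mathbb E_\rho\|B_I(z,\hat\theta(z))\|^2\le8pL\,\big(D(\rho)+d\big)+\frac{2p^2L^2d}N\le Cp\,\big(D(\rho)+d\big).$$

By Lemma 3, there is a constant $C_1$ such that

$$\mathbb E_\rho\,\mathcal E_I(z)\le C_1\frac{p^2}{N^2}\big(d^2+D(\rho)\big).$$

Since $\rho_{k+1}=\mathbb E_I\rho'_I$, convexity, (10) and Lemma 2(iv) yield

$$\mathrm{KL}(\rho_{k+1}\|\Pi_Z)\le\mathrm{KL}(\rho\|\Pi_Z)-\frac pN\Big(1-\frac{C_1p}N\Big)D(\rho)+C_1\frac{p^2d^2}{N^2}.$$

Taking $c=\min\{1/(16L),1/(2C_1)\}$ proves (3). ∎

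### A.3 Proof of Theorem 1

Let $\bar\rho=K^{-1}\sum_{k=1}^K\rho_k$, which is the law of $z^\kappa$. Sum (3) over $k=1,\dots,K$ and use the convexity of $D$:

$$D(\bar\rho)\le\frac1K\sum_{k=1}^KD(\rho_k)\le\frac{2N\Delta_0}{pK}+C\frac{pd^2}N=\epsilon_T.\tag{11}$$

Choose $\varpi=\varpi_{\bar\rho}$. Lemma 2(ii), followed by marginalization onto $z$, gives the first assertion. Lemma 2(iii) gives the second. ∎

### A.4 Proof of Theorem 2 and Corollary 1

We first compare the reporting kernel $\mathcal N_z=\mathcal N(\hat\theta(z),J^{-1})$, where $J=\nabla^2W(z,\hat\theta(z))$, with the complete-data posterior. The argument is the logarithmic Sobolev approach to the Laplace approximation [Kasprzak et al., 2022]. With $\delta=\theta-\hat\theta(z)$, (F2) and P 2 give

$$\mathrm{KL}\big(\mathcal N_z\|\Pi(\cdot\mid z)\big)\le\frac1{2N}\mathbb E_{\mathcal N_z}\|\nabla W-J\delta\|^2\le\frac{R^2N}8\mathbb E_{\mathcal N_z}\|\delta\|^4\le\frac{3R^2d^2}{8N}\triangleq\ell.\tag{12}$$

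We enlarge the constant in $\epsilon_T$ so that $\ell\le\epsilon_T$.

#### A.4.1 Proof of (i)

Put $q=q_{\bar\rho}$, $\varpi=\varpi_{\bar\rho}$ and $w_j=q(A_j)>0$. Let $q_j$ and $\pi_j$ be the conditional laws of $q$ and $\pi$ on $A_j$. The function $h_j=(\varpi\,\pi(A_j)/w_j)^{1/2}$ is $C^1$, and $q_j=h_j^2\pi_j$. As in Guillin et al. [2009], Cauchy–Schwarz and the Poincaré inequality give

$$\|q_j-\pi_j\|_{\rm TV}^2\le1-\pi_j(h_j)^2=\operatorname{Var}_{\pi_j}h_j\le\frac1{4\lambda}\int\|\nabla\log\varpi\|^2dq_j.$$

By Jensen's inequality and Lemma 2(iii),

$$\Big\|q-\sum_jw_j\pi_j\Big\|_{\rm TV}^2\le\frac{NL\,D(\bar\rho)}{2\lambda}.$$

We now pass from the law of $(\tilde\theta^\kappa,z^\kappa)$ to the target in three steps.

1. By (12), the law of $(\tilde\theta^\kappa,z^\kappa)$ is within $\sqrt{\ell/2}$ of the joint law $\bar\rho(dz)\Pi(d\theta\mid z)$.
2. By Lemma 2(ii), that law is within $\sqrt{D(\bar\rho)/2}$ of $q(d\theta)\nu_\theta(dz)$.
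3. By the last display, the latter is within $\sqrt{NL\,D(\bar\rho)/(2\lambda)}$ of $\sum_jw_j\Pi(\cdot\mid\theta\in A_j)$.

By (11), the sum of these distances is at most $\sqrt{\epsilon_T/2}\,(2+\sqrt{NL/\lambda})$. This is at most $2\sqrt{\Lambda\epsilon_T}$. ∎

#### A.4.2 Proof of (ii)

The logarithmic Sobolev inequality and Lemma 2(i) and (iii) imply

$$\mathrm{KL}(\rho_k\|\Pi_Z)\le(1+NL/\lambda)\,D(\rho_k)=\Lambda D(\rho_k).$$

Inserting this into (3) gives

$$\mathrm{KL}(\rho_{k+1}\|\Pi_Z)\le\Big(1-\frac p{2N\Lambda}\Big)\mathrm{KL}(\rho_k\|\Pi_Z)+C\frac{p^2d^2}{N^2}.$$

Iterating from $k=1$,

$$\mathrm{KL}(\rho_k\|\Pi_Z)\le\Delta_0e^{-p(k-1)/(2N\Lambda)}+2C\Lambda\frac{pd^2}N.$$

By the chain rule and (12), including $\tilde\theta^k$ increases the relative entropy by at most $\ell$. This term is absorbed in the constant. ∎

#### A.4.3 Proof of Corollary 1

By (F4) and part (ii), $\tilde\theta^k$ can be coupled with $\theta\sim\pi$ so that $\mathbb E\|\tilde\theta^k-\theta\|^2\le2e_k/\lambda$. The means and the standard deviations of their projections on $u$ therefore differ by at most $\sqrt{2e_k/\lambda}$. It remains to note that

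$$\mathbb E\tilde\theta^k=\mathbb E\theta^k,\qquad\operatorname{Cov}\tilde\theta^k=\operatorname{Cov}\theta^k+\mathbb E(J^k)^{-1}.\qquad∎$$

## B Proof of Theorem 3

Write $\theta=(a,w)\in\mathbb R\times\mathbb R^{d-1}$. Take $z_i\in\mathbb R$ with Lebesgue measure, and define

$$-\log c_i(z_i,\theta)=\tfrac12(z_i-a)^2+\tfrac12z_i^2+\tfrac12\|w\|^2+\varphi(\theta),\qquad\varphi(\theta)=\tfrac18\sin(a)\big(1-e^{-\|w\|^2/2}\big).$$

When $d=1$, the terms involving $w$ are absent. We have $\|\nabla^2\varphi\|\le1/4$, and the third derivative of $\varphi$ is bounded in operator norm independently of $d$. Completing the square gives

$$p_i(\cdot,\theta)=\mathcal N(a/2,1/2),\qquad f_i(\theta)=\tfrac14a^2+\tfrac12\|w\|^2+\varphi(\theta)+\text{const}.$$

Thus P 1–P 3 hold with $L=5/4$, $\gamma=3/4$ and an absolute $R$. The function $f$ is $(N/4)$-strongly convex with minimizer $0$, so $\pi$ satisfies $\mathrm{LSI}(N/4)$.

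Since $\nabla\varphi(a,0)=0$, the M step is $\hat\theta(z)=(\bar z,0)$, where $\bar z=N^{-1}\sum_iz_i$. Each selected entry is therefore redrawn from $\mathcal N(\bar z/2,1/2)$. Starting from $\theta^0=0$, the table has finite second moments and its law is symmetric under $z\mapsto-z$.

### B.1 Proof of (i)

Expectations in this paragraph are under $\pi$. Integration by parts gives

$$\mathbb E\langle w,\nabla_wf\rangle=d-1,\qquad\mathbb E\langle\theta,\nabla f\rangle=d,\qquad\mathbb E\big[\|\theta\|^2\langle\theta,\nabla f\rangle\big]=(d+2)\,\mathbb E\|\theta\|^2.$$

We also have $\langle w,\nabla_wf\rangle\le\frac98N\|w\|^2$ and $\langle\theta,\nabla f\rangle\ge\frac N4\|\theta\|^2$. For $d\ge2$, these relations imply

$$\mathbb E\|w\|^2\ge\frac{4d}{9N},\qquad\mathbb E\|\theta\|^4\le\frac{32d^2}{N^2}.$$

Moreover,

$$\cos(a)\big(1-e^{-\|w\|^2/2}\big)\ge\tfrac12\|w\|^2-\tfrac18\|\theta\|^4.$$

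The identity $\mathbb E\,\partial_af=0$ now yields, for $d\le N/36$,

$$\Pi_Z(\bar z)=\tfrac12\mathbb Ea=-\tfrac18\mathbb E\big[\cos(a)(1-e^{-\|w\|^2/2})\big]\le-\frac18\Big(\frac{2d}{9N}-\frac{4d^2}{N^2}\Big)\le-\frac d{72N}.$$

Given $\theta$, the mean $\bar z$ has law $\mathcal N(a/2,1/(2N))$. By (F2), $\bar z-\Pi_Z(\bar z)$ is therefore $3/(2N)$-sub-Gaussian under $\Pi_Z$. Since $\rho_k(\bar z)=0$, the first inequality of (5) gives

$$\mathrm{KL}(\rho_k\|\Pi_Z)\ge c_0d^2/N,\qquad c_0=\frac1{3\cdot72^2}.$$

The sub-Gaussian tail bound gives $\Pi_Z(\bar z\ge0)\le e^{-c_0d^2/N}$, whereas $\rho_k(\bar z\ge0)\ge1/2$ by symmetry. This proves the total variation bound. ∎

### B.2 Proof of (ii)

Here $\pi=\mathcal N(0,2/N)$, so $\bar z\sim\mathcal N(0,1/N)$ under $\Pi_Z$. Put

$$V_k=\mathbb E(\bar z^k)^2,\qquad s_k=\mathbb E\,N^{-1}\sum_i(z_i^k)^2.$$

Then $V_1=1/(2N)$ and $s_1=1/2$. The variance formula for sampling without replacement gives

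$$s_{k+1}=(1-\alpha)s_k+\alpha\Big(\frac{V_k}4+\frac12\Big),$$

$$V_{k+1}=\Big(1-\frac\alpha2\Big)^2V_k+\frac{\alpha(1-\alpha)}{N-1}(s_k-V_k)+\frac\alpha{2N}.$$

Let $\bar V$ solve

$$\Big(1-\frac\alpha4\Big)\bar V=\frac{1-\alpha}{N-1}\Big(\frac{\bar V}4+\frac12\Big)+\frac1{2N}.$$

Then $\bar V\ge V_1$. Induction on $k$, using $s_k-V_k\le s_k$, shows that $V_k\le\bar V$ and $s_k\le\bar V/4+1/2$ for all $k$. Solving for $\bar V$ gives, uniformly in $\alpha\in(0,1]$,

$$N\bar V=\frac{4-2\alpha}{4-\alpha}+O(1/N).$$

Finally, suppose that $\|\rho_k-\Pi_Z\|_{\rm TV}\to0$ along some sequence of pairs $(N,k)$ with $N\to\infty$. Then $\sqrt N\,\theta^k$ converges in law to $\mathcal N(0,1)$, and Fatou's lemma gives $\liminf NV_k\ge1$. This contradicts the bound above when $\alpha$ stays bounded away from zero. ∎
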